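\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\db}{d_{\mathsf b}}
\newcommand{\nb}{n_{\mathsf b}}
\newcommand{\Iu}{I_{\mathsf u}}
\newcommand{\Ie}{I_{\mathrm{ext}}}
\newcommand{\Il}{\underline I}
\newcommand{\Ih}{\overline I}
\newcommand{\Ia}{\overline I_{\mathsf a}}
\newcommand{\nul}{\underline\nu}
\newcommand{\nuh}{\overline\nu}
\newcommand{\E}{\mathrm E}
\newcommand{\Ez}{\mathsf E_0}
\newcommand{\Eo}{\mathsf E_1}
\newcommand{\lno}{\sqsubseteq}

\begin{document}
\title{Exact Criteria and Iteration Rates for Synchronization in LDGM-based Quantization with Decimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantizers based on low-density generator-matrix (LDGM) codes decimate their bits according to belief propagation (BP) marginals. Wang, He and Jiang proved that these marginals stay asymptotically synchronized with the exact ones when two density evolution (DE) conditions hold. Their theorem gives no rate of convergence and, outside the erasure case, has no matching converse. This paper supplies both in the limit of large block length. It covers variable-regular ensembles with bounded degrees, and binary or $2^K$-ary symmetric source coding problems with a bounded distortion measure and a finite test-channel parameter. The two conditions are shown to be necessary and sufficient for synchronization to hold uniformly over the decimation steps, and they hold exactly when the lower BP EXIT curve is continuous and starts from zero. For any degree distribution, the DE bound on the total synchronization loss is at most a constant times the square root of the true loss. Finally, when the conditions hold and the whole quantization uses $L$ iterations, the smallest loss is of order exactly $1/L$, with an upper bound that does not depend on the check degrees.
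\end{abstract}

\section{Introduction}
Quantizers that operate close to the rate-distortion limit are needed in lossy compression and in channel coding schemes that rely on shaping. Low-density generator-matrix (LDGM) codes provide some of the best practical ones \cite{MY,WH,AMV}. Their encoder alternates belief propagation (BP) iterations with decimation steps, each of which fixes a bit according to its BP marginal. A designer has to choose a degree distribution, an iteration count and a pace of decimation, and all three choices depend on how accurate these marginals are.

Wang, He and Jiang \cite{WHJ} studied this accuracy by comparing the BP quantizer with an ideal one that uses exact marginals, an approach also taken for satisfiability problems in \cite{MRS}. They call the agreement of the two sets of marginals \emph{synchronization}. Density evolution (DE) gives a lower and an upper extrinsic information transfer (EXIT) curve, as functions of the fraction of decimated bits. The main theorem of \cite{WHJ} states that synchronization holds asymptotically if the two curves coincide and the upper one starts from zero. The same paper gives a necessary condition on the area under the lower curve, but it relates the two conditions only for binary erasure quantization. In that case DE is a scalar recursion, as it is for XORSAT, where decimation is now well understood \cite{XOR}. For general channels, the corresponding area arguments presuppose a well-behaved curve of DE fixed points \cite{MMRU}. The theorem also concerns only the limit of infinitely many iterations per step. The effect of a finite iteration budget was estimated in \cite{WH} through an area between two curves, by heuristic arguments.

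The closest recent work is that of Huang, Li and Montanari \cite{HLM1,HLM2}. They consider Gibbs measures with pairwise interactions on sparse Erd\H{o}s--R\'enyi graphs, under a second-moment condition, and they too work with the two extreme BP fixed points. They show that decimation with local marginals has relative entropy $o(n)$ if boundary information is irrelevant at every decimated fraction. For a class of antiferromagnetic interactions, they show that it has relative entropy of order $n$ if this property fails on an interval. These two statements \cite[Theorems~3 and~4]{HLM2} are qualitative, and the marginals in them are recomputed for every variable. The error caused by fixing many variables at once has been studied when the marginals come from an oracle \cite{LZ,CCL,Wa}. In an LDGM quantizer, however, the marginals have to be produced by the same $L$ iterations in which the bits are fixed.

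This paper strengthens the theorem of \cite{WHJ} in three ways. We assume throughout a bounded distortion measure, a finite test-channel parameter and bounded degrees, and we let the block length tend to infinity first.
\begin{itemize}
\item The conditions of \cite{WHJ} are necessary as well as sufficient for synchronization to hold uniformly over the steps. They can be read from either EXIT curve alone: the curve must be continuous and start from zero (Theorem~\ref{thm:exact}).
\item For every degree distribution, the true total loss $\Delta$ and the bound $\overline\Delta$ that follows from \cite{WHJ} satisfy $\Delta\le\overline\Delta\le C\sqrt\Delta$ (Theorem~\ref{thm:avg}). The necessary area condition therefore forces the two curves to agree outside a countable set. The qualitative part of this statement is a counterpart of the converse in \cite{HLM1} for checks of arbitrary degree.
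\item If messages are kept across decimation steps and only $L$ iterations are run in total, a suitable pace has loss at most $\Delta+2(1+\Lambda)/L$, while every pace has loss at least $c/L$ with $c>0$ (Theorem~\ref{thm:rate}). Under the conditions of \cite{WHJ} the best loss is thus $\Theta(1/L)$.
\end{itemize}
The constants $C$ and $\Lambda$ do not depend on the check degrees. No stability margin is assumed, so the results cover degree distributions optimized up to the threshold. As in \cite{WHJ}, they concern the marginals along the path of the ideal quantizer, and they do not bound the distortion of the BP quantizer itself.

The main tool is Lemma~\ref{lem:exchange}, by which a deficit in the BP messages can be made up by decimating a proportional number of extra bits. It is stated in the less noisy order \cite{KM,MP}, which was applied to BP for LDGM codes by Roozbehani and Polyanskiy \cite{RP}. We use it in the manner of the sliding method for elliptic equations \cite{BN}. A different quantitative comparison of channels was used by Yu and Polyanskiy \cite{YP} to prove uniqueness of BP fixed points for the Ising model. The functionals behind our formula for the loss are the components of the potential in \cite{KYMP}. The lower bound of order $1/L$ follows the idea of the area argument that Sason and Wiechman \cite{SW} gave for erasure decoding.

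Section~\ref{sec:form} describes the quantizers and the results taken from \cite{WHJ}. Section~\ref{sec:dens} develops the comparison of message densities, and Section~\ref{sec:main} proves the main results for binary codes. Section~\ref{sec:nonbin} extends them to $2^K$-ary constructions, and Section~\ref{sec:concl} lists the remaining questions.

\emph{Notational conventions}: $\log$, the entropy $H$ and the relative entropy $D(\cdot\|\cdot)$ are in base 2. For a distribution $\xi$ on $\{0,1\}$, $I(\xi)\triangleq1-H(\xi)$, and $\overline*$ is the uniform distribution. The variable-node and check-node operations are $\odot$ and $\oplus$. The always-unknown and always-sure message densities are $\Ez$ and $\Eo$, with $\alpha^{\odot0}\triangleq\Ez$ and $\alpha^{\oplus0}\triangleq\Eo$. We write $\alpha\preceq\beta$ when $\alpha$ is a degraded version of $\beta$. ``Increasing'' is meant in the weak sense.

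\section{Problem Formulation and Known Results}
\label{sec:form}

\subsection{The Source and the Code}
Consider an i.i.d.\ source $y$ and a distortion measure $d(u,y)$, $u\in\{0,1\}$. The problem is symmetric in the sense of \cite[Definition~1]{WHJ}: some involution of the source alphabet preserves the law of $y$ and exchanges $d(0,\cdot)$ with $d(1,\cdot)$. The test channel is $p(u\,|\,y)\propto e^{-td(u,y)}$, and $\Iu\triangleq I(u;y)>0$.

The codewords are $\bm u=\bm b\bm G\oplus\bm a$, where $\bm a\in\{0,1\}^n$ is a scrambling sequence, $\bm b\in\{0,1\}^{\nb}$ and $\nb/n\to R$. The matrix $\bm G$ is uniform among those with $\db\ge2$ ones per row and with a prescribed fraction, tending to $w_k$, of columns of weight $k\ge1$. We put $v_k\triangleq kw_k/(R\db)$, so that $\sum_kv_k=1$.

Our \emph{standing assumptions} are that $d$ is bounded, that $0<t<\infty$, and that only finitely many $w_k$ are nonzero. We define
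\[
M\triangleq\tanh\Big(\frac t2\sup_{u,u',y}|d(u,y)-d(u',y)|\Big)<1 .
\]
Every check-to-variable message $\mu$, on any graph, satisfies $|\mu(0)-\mu(1)|\le M$.

\subsection{The Quantizers and the Synchronization Loss}
Given $\bm G$ and $\bm y$, the \emph{true probabilistic quantizer} (TPQ) draws $(\bm a^*,\bm b^*)$ with probability proportional to $\exp(-t\sum_jd(u_j,y_j))$. Its expected distortion is that of the test channel. It first draws $a_1^*,\dots,a_n^*$ (the \textsf{a}-steps) and then $b^*_1,\dots,b^*_{\nb}$ (the \textsf{b}-steps). Let $\xi^*_{\mathsf a,j}$ and $\xi^*_{\mathsf b,i}$ be the laws of $a_j^*$ and $b_i^*$ given $\bm G$, $\bm y$ and the earlier bits.

The \emph{BP probabilistic quantizer} (BPPQ) draws $\bm a$ uniformly, and draws each $b_i$ from its BP extrinsic information $\xi_i$. We consider two versions.
\begin{itemize}
\item The \emph{restarted} BPPQ resets all variable-to-check messages to $\overline*$ in every \textsf{b}-step and then runs $L$ iterations. This is the version analyzed in \cite{WHJ}.
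\item The \emph{continuing} BPPQ initializes the messages once and follows a \emph{schedule} $\bm\theta$, that is, a sequence $0=\theta_0\le\theta_1\le\dots\le\theta_L=1$. In iteration $l$ it updates the check nodes and then the variable nodes. It then decimates the bits with $\theta_{l-1}\nb<i\le\theta_l\nb$, which send sure messages from then on. This is the quantization algorithm of \cite[Sec.~III-B]{WHJ} with the probabilistic decimator and without recovery. Its cost is $O(nL)$.
\end{itemize}
As in \cite{WHJ}, expectations are taken over the TPQ ensemble, so $\xi_i$ is computed from $\bm a^*$ and $b_1^*,\dots,b^*_{i-1}$. The synchronization errors are
\[
e_{\mathsf a,j}\triangleq\E\big[(\xi^*_{\mathsf a,j}(0)-\tfrac12)^2\big],\qquad
e_{\mathsf b,i}\triangleq\E\big[(\xi^*_{\mathsf b,i}(0)-\xi_i(0))^2\big].
\]
For the restarted BPPQ we write $\xi_i^{(L)}$ and $e^{(L)}_{\mathsf b,i}$.

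\begin{definition}
The \emph{synchronization loss} of a BPPQ is
\begin{equation}\label{eq:loss}
\frac1{\nb}\Big(\sum_j\E\,D(\xi^*_{\mathsf a,j}\|\overline*)+\sum_i\E\,D(\xi^*_{\mathsf b,i}\|\xi_i)\Big).
\end{equation}
\end{definition}

By the chain rule, \eqref{eq:loss} is $1/\nb$ times the relative entropy of the TPQ law of $(\bm G,\bm y,\bm a,\bm b)$ with respect to the BPPQ law. Binary distributions satisfy
\[
2(\xi^*(0)-\xi(0))^2\le D(\xi^*\|\xi)\ln2\le\frac{(\xi^*(0)-\xi(0))^2}{\xi(0)\xi(1)},
\]
and $\xi_i(b)\ge((1-M)/2)^{\db}$. The loss therefore equals the total mean-square error $(\sum_je_{\mathsf a,j}+\sum_ie_{\mathsf b,i})/\nb$ up to factors that depend only on $M$ and $\db$.

\subsection{Density Evolution and the Known Conditions}
All message densities below are symmetric. Let $\lambda$ be the density of the prior $p(\cdot\,|\,y)$ with respect to $u$, and define
\begin{gather*}
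\Gamma(\pi)\triangleq\lambda\oplus\sum_kv_k\pi^{\oplus(k-1)},\qquad
\Pi_\theta(\nu)\triangleq\theta\Eo+(1-\theta)\nu^{\odot(\db-1)},\qquad
F_\theta\triangleq\Gamma\circ\Pi_\theta,\\
\Ie(\nu)\triangleq I(\nu^{\odot\db}),\qquad
J(\pi)\triangleq I\Big(\lambda\oplus\sum_kw_k\pi^{\oplus k}\Big).
\end{gather*}
Here $I$ of a density is its mutual information, $\theta$ is the decimated fraction, $\nu$ is a check-to-variable density and $\pi$ is a variable-to-check density. The maps $\Gamma$, $\Pi_\theta$ and $F_\theta$ are increasing for $\preceq$, and the last two are increasing in $\theta$. In particular $\Gamma(\pi)\preceq\Gamma(\Eo)=\lambda$.

The EXIT curves after $L$ iterations are the polynomials
\[
\Il^{(L)}(\theta)\triangleq\Ie\big(F_\theta^{L-1}(\Gamma(\Ez))\big),\qquad
\Ih^{(L)}(\theta)\triangleq\Ie\big(F_\theta^{L-1}(\lambda)\big).
\]
As $L\to\infty$ they respectively increase to $\Il(\theta)=\Ie(\nul(\theta))$ and decrease to $\Ih(\theta)=\Ie(\nuh(\theta))$. Here $\nul(\theta)$ and $\nuh(\theta)$ are the least and the greatest fixed point of $F_\theta$, and both are increasing in $\theta$.

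For the \textsf{a}-steps, let $\omega(s)$ be the greatest fixed point of $\nu\mapsto sF_0(\nu)+(1-s)\Ez$, and let $\Ia(s)\triangleq J(\Pi_0(\omega(s)))$. Both are increasing in $s\in[0,1]$, and $\omega(1)=\nuh(0)$.

We use the following results from \cite[Secs.~IV-B to IV-D]{WHJ}.

\begin{proposition}\label{prop:known}
Let $I^*_{\mathsf a,j}\triangleq\E\,I(\xi^*_{\mathsf a,j})$ and $I^*_{\mathsf b,i}\triangleq\E\,I(\xi^*_{\mathsf b,i})$.
\begin{enumerate}
\item $\sum_jI^*_{\mathsf a,j}+\sum_iI^*_{\mathsf b,i}=n\Iu$.
\item If $i/\nb\to\theta$, the density of $\xi_i^{(L)}$ converges to its DE value, so that $\E\,I(\xi_i^{(L)})\to\Il^{(L)}(\theta)$. All limit points of $I^*_{\mathsf b,i}$ lie in $[\Il(\theta),\Ih(\theta)]$, and
$\limsup e^{(L)}_{\mathsf b,i}\le\frac{\ln2}2\big(\Ih^{(L)}(\theta)-\Il^{(L)}(\theta)\big)$.
\item If $j/n\to s$, then $\limsup I^*_{\mathsf a,j}\le\Ia(s)$. Moreover $e_{\mathsf a,j}\le\frac{\ln2}2I^*_{\mathsf a,j}$.
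\end{enumerate}
\end{proposition}

The sufficient condition of \cite[Theorem~20]{WHJ} is
\begin{equation}\label{eq:U}
\Ih(0)=0\quad\text{and}\quad\Il(\theta)=\Ih(\theta)\ \text{ for all }\theta\in[0,1].
\end{equation}
Define
\begin{equation}\label{eq:Delta}
\Delta\triangleq\frac{\Iu}R-\int_0^1\Il(\theta)\,d\theta,\qquad
\overline\Delta\triangleq\int_0^1\big(\Ih(\theta)-\Il(\theta)\big)\,d\theta+\frac1R\int_0^1\Ia(s)\,ds .
\end{equation}
Proposition~\ref{prop:known} and Fatou's lemma give $0\le\Delta\le\overline\Delta$. The necessary condition of \cite[Theorem~22]{WHJ} is $\Delta=0$.

\section{Comparison of Message Densities}
\label{sec:dens}

\subsection{Review of Moments and Degradation}
We identify a density $\alpha$ with the law of $x=\mu(0)-\mu(1)$ when the reference bit $b$ is uniform. This law is even, and $\sigma\triangleq(-1)^b$ has conditional mean $x$. Put
\[
m_r(\alpha)\triangleq\E_\alpha[x^{2r}],\qquad c_r\triangleq\frac1{2r(2r-1)\ln2},\qquad r\ge1,
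\]
so that $\sum_rc_r=1$. The following identities are standard \cite[Ch.~4]{RU}, \cite[Sec.~II]{KYMP}:
\begin{gather}
I(\alpha)=\sum_rc_rm_r(\alpha),\qquad m_r(\alpha\oplus\beta)=m_r(\alpha)m_r(\beta),\label{eq:series}\\
I(\alpha\odot\beta)=I(\alpha)+I(\beta)-\langle\alpha,\beta\rangle,\qquad
\langle\alpha,\beta\rangle\triangleq\sum_rc_rm_r(\alpha)m_r(\beta).\label{eq:dual}
\end{gather}
We extend $\langle\cdot,\cdot\rangle$ bilinearly to differences of densities.

If $\alpha\preceq\beta$, the variable $x$ under $\alpha$ is a conditional expectation of the variable $x$ under $\beta$. Hence $\E_\alpha f\le\E_\beta f$ for convex $f$, and in particular $m_r(\alpha)\le m_r(\beta)$. It also follows that every $\nu\preceq\lambda$ is supported in $[-M,M]$.

\subsection{The Less Noisy Order}
For $0\le q<1$, define
\[
W_\alpha(q)\triangleq\sum_rq^{r-1}m_r(\alpha),\qquad
V_\alpha(q)\triangleq\E_\alpha\Big[\frac{1-x^2}{1-qx^2}\Big]=1-(1-q)W_\alpha(q).
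\]
We write $\alpha\lno\beta$ if $V_\alpha\ge V_\beta$ on $[0,1)$, or equivalently $W_\alpha\le W_\beta$. This is the $\chi^2$ form of the less noisy order \cite{MP}. The first two properties below are known for that order \cite{RP}, and we include their short proofs.

\begin{proposition}\label{prop:ln}
For densities $\alpha,\beta,\gamma$:
\begin{enumerate}
\item $\alpha\preceq\beta$ implies $\alpha\lno\beta$, which implies $I(\alpha)\le I(\beta)$.
\item The order $\lno$ is preserved by $\odot$, $\oplus$ and convex combinations. Hence $\Gamma$, $\Pi_\theta$, $F_\theta$ and $\Ie$ are increasing for $\lno$.
\item If $V_\alpha\le cV_\beta$ for a constant $c$, then $V_{\alpha\odot\gamma}\le cV_{\beta\odot\gamma}$.
\item $1-m_1(\alpha\odot\gamma)\ge(1-m_1(\alpha))(1-m_1(\gamma))$. If $\alpha\preceq\beta$, then
\[
m_1(\beta\odot\gamma)-m_1(\alpha\odot\gamma)\ge(1-m_1(\gamma))^2\,(m_1(\beta)-m_1(\alpha)).
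\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:ln}.
\end{IEEEproof}

\subsection{Trading Message Quality for Decimation}
We measure the quality of a density $\nu\preceq\lambda$ by the linear functional
\begin{equation}\label{eq:psi}
\psi(\nu)\triangleq\frac{\db-1}\rho\,\E_\nu[-\ln(1-x^2)]=\frac{\db-1}\rho\sum_r\frac{m_r(\nu)}r,
\qquad\rho\triangleq1-m_1(\lambda).
\end{equation}
It is increasing for $\preceq$, and it takes values between $\psi(\Ez)=0$ and
\[
\Lambda\triangleq\psi(\lambda).
\]
The constants $\rho$ and $\Lambda$ depend only on the test channel and on $\db$. They satisfy $\rho\ge1-M^2$ and $\Lambda\le-(\db-1)\ln(1-M^2)/(1-M^2)$.

\begin{lemma}\label{lem:exchange}
Let $\nu\preceq\nu'\preceq\lambda$ and $\psi(\nu')-\psi(\nu)\le\delta$. If $\theta,\theta'\in[0,1]$ satisfy $1-\theta'\le(1-\theta)e^{-\delta}$, and in particular if $\theta'\ge\theta+\delta$, then
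\[
\Pi_\theta(\nu')\lno\Pi_{\theta'}(\nu)\qquad\text{and}\qquad F_\theta(\nu')\lno F_{\theta'}(\nu).
\]
\end{lemma}
\begin{IEEEproof}
We have $rq^{r-1}\le1+q+\dots+q^{r-1}\le1/(1-q)$. Since $m_r(\nu')\ge m_r(\nu)$ for all $r$,
\[
V_\nu(q)-V_{\nu'}(q)=\sum_r(1-q)q^{r-1}\big(m_r(\nu')-m_r(\nu)\big)\le\frac{\rho\,\delta}{\db-1}.
\]
Also $V_{\nu'}(q)\ge V_{\nu'}(0)=1-m_1(\nu')\ge\rho$. Hence $V_\nu\le e^{\delta/(\db-1)}V_{\nu'}$. Replacing the $\db-1$ factors one at a time with Proposition~\ref{prop:ln}(3) gives
\[
V_{\nu^{\odot(\db-1)}}\le e^\delta\,V_{\nu'^{\odot(\db-1)}}.
\]
Because $V_{\Eo}=0$, we have $V_{\Pi_\theta(\nu)}=(1-\theta)V_{\nu^{\odot(\db-1)}}$, and the first relation follows. Applying $\Gamma$ gives the second. Finally, $\theta'\ge\theta+\delta$ implies $1-\theta'\le(1-\theta)(1-\delta)\le(1-\theta)e^{-\delta}$.
\end{IEEEproof}

The price $\delta$ in the lemma is additive along any $\preceq$-increasing chain of densities, and its total is at most $\Lambda$. Along such a chain, the functionals that we use also control one another.

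\begin{proposition}\label{prop:comp}
Let $\nu\preceq\nu'\preceq\lambda$, $h\triangleq m_1(\nu')-m_1(\nu)$ and $B\triangleq(1+3M^2)/(1-M^2)^3$. Then
\[
W_{\nu'}-W_\nu\le Bh,\qquad
\psi(\nu')-\psi(\nu)\le\frac{(\db-1)B}\rho\,h,\qquad
\Ie(\nu')-\Ie(\nu)\ge c_1\rho^{2\db-2}h .
\]
\end{proposition}
\begin{IEEEproof}
The function $\sum_rx^{2r}=x^2/(1-x^2)$ has second derivative at most $2B$ on $[-M,M]$. So $Bx^2-\sum_rx^{2r}$ is convex there, and $\sum_r(m_r(\nu')-m_r(\nu))\le Bh$. This gives the first two bounds.

For the third, let $\gamma=\nu^{\odot(\db-1)}$. By \eqref{eq:series}, the left-hand side is at least $c_1(m_1(\nu'\odot\gamma)-m_1(\nu\odot\gamma))$. Now apply Proposition~\ref{prop:ln}(4), which also gives $1-m_1(\gamma)\ge\rho^{\db-1}$.
\end{IEEEproof}

\section{Asymptotic Analysis of the Synchronization Loss}
\label{sec:main}

\subsection{The Loss in terms of DE Results}
Given a schedule $\bm\theta$ with $L$ iterations, let $\nu_0=\pi_0=\Ez$ and
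\begin{equation}\label{eq:sched}
\nu_l\triangleq\Gamma(\pi_{l-1})\quad(1\le l\le L+1),\qquad
\pi_l\triangleq\Pi_{\theta_l}(\nu_l)\quad(1\le l\le L).
\end{equation}
By induction, both sequences are $\preceq$-increasing and
\begin{equation}\label{eq:below}
\nu_{l+1}\preceq\nul(\theta_l),\qquad0\le l\le L.
\end{equation}
Note that $\pi_L=\Eo$. Define
\[
A(\bm\theta)\triangleq\sum_{l=1}^L(\theta_l-\theta_{l-1})\Ie(\nu_l),\qquad
\Delta(\bm\theta)\triangleq\frac{\Iu}R-A(\bm\theta),\qquad
h_l\triangleq m_1(\nu_l)-m_1(\nu_{l-1}).
\]

\begin{proposition}\label{prop:limit}
As $n\to\infty$, the synchronization loss of the continuing BPPQ tends to $\Delta(\bm\theta)$. That of the restarted BPPQ tends to
\[
\Delta^{\mathrm r}_L\triangleq\frac{\Iu}R-\int_0^1\Il^{(L)}(\theta)\,d\theta ,
\]
which decreases to $\Delta$ as $L\to\infty$. Every schedule has $\Delta(\bm\theta)\ge\Delta$. Schedules with arbitrarily small steps $\theta_l-\theta_{l-1}$ can make $\Delta(\bm\theta)$ arbitrarily close to $\Delta$.
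\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:limit}.
\end{IEEEproof}

Thus $\Delta$ is the exact loss with unlimited iterations. The next result shows that every iteration contributes a loss that is at least quadratic in the progress it makes.

\begin{proposition}\label{prop:diss}
Let $\kappa\triangleq\db\,\rho^{2\db-4}/(4\ln2)$. Every schedule satisfies
\begin{equation}\label{eq:diss}
\Delta(\bm\theta)\ge\kappa\sum_{l=1}^L(1-\theta_{l-1})h_l^2 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:diss}.
\end{IEEEproof}

The proof uses the following identities, which we also need later:
\begin{equation}\label{eq:J}
J(\Ez)=0,\qquad J(\Eo)=\Iu,\qquad
J(\pi')-J(\pi)=R\db\int_0^1\big\langle\pi'-\pi,\ \Gamma((1-z)\pi+z\pi')\big\rangle\,dz .
\end{equation}
They follow from $J(\pi)=\sum_{k,r}w_kc_rm_r(\lambda)m_r(\pi)^k$ and $kw_k=R\db v_k$. Taking $\pi=\Ez$ and $\pi'=\Eo$ shows that $\Iu/R\le\db$.

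\subsection{Synchronization at Every Step}
We first show that continuity of one extreme branch of fixed points leaves no room for another branch.

\begin{proposition}\label{prop:slide}
Let $\theta\in[0,1]$. Then $\Il(\theta)=\Ih(\theta)$ in each of the following cases:
\begin{enumerate}
\item the restriction of $\Il$ to $[\theta,1]$ is continuous;
\item $\Ih(0)=0$ and the restriction of $\Ih$ to $[0,\theta]$ is continuous.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) The map $F_1$ is constant, so we may assume $\theta<1$. Let $0<\epsilon<1-\theta$. By Proposition~\ref{prop:comp}, $\tau\mapsto\psi(\nul(\tau))$ is continuous on $[\theta,1]$. Choose $\theta+\epsilon=\tau_0<\dots<\tau_N=1$ so that its increments are at most $\epsilon$.

We have $\nuh(\theta)\lno\lambda=\nul(\tau_N)$. If $\nuh(\theta)\lno\nul(\tau_i)$ with $i\ge1$, then Lemma~\ref{lem:exchange} gives
\[
\nuh(\theta)=F_\theta(\nuh(\theta))\lno F_\theta(\nul(\tau_i))\lno F_{\tau_{i-1}}(\nul(\tau_{i-1}))=\nul(\tau_{i-1}).
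\]
Hence $\Ih(\theta)\le\Il(\theta+\epsilon)$, and we let $\epsilon\to0$.

2) We may assume $\theta>0$. Let $0<\epsilon<\theta$, and choose $0=\tau_0<\dots<\tau_N=\theta-\epsilon$ so that the increments of $\psi(\nuh(\tau))$ are at most $\epsilon$. We have $\nuh(\tau_0)=\Ez\lno\nul(\theta)$. If $\nuh(\tau_{i-1})\lno\nul(\theta)$, then
\[
\nuh(\tau_i)=F_{\tau_i}(\nuh(\tau_i))\lno F_\theta(\nuh(\tau_{i-1}))\lno F_\theta(\nul(\theta))=\nul(\theta).
\]
Hence $\Ih(\theta-\epsilon)\le\Il(\theta)$, and we let $\epsilon\to0$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Under the standing assumptions, the following are equivalent for any degree distribution:
\begin{enumerate}
\item[(a)] synchronization holds uniformly over the steps, that is,
\[
\lim_{n\to\infty}\max_je_{\mathsf a,j}=0\qquad\text{and}\qquad
\lim_{L\to\infty}\limsup_{n\to\infty}\max_ie^{(L)}_{\mathsf b,i}=0;
\]
\item[(b)] condition \eqref{eq:U} holds;
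\item[(c)] $\Il$ is continuous on $[0,1]$ and $\Il(0)=0$;
\item[(d)] $\Ih$ is continuous on $[0,1]$ and $\Ih(0)=0$.
\end{enumerate}
If they fail, then $\limsup_n\max_je_{\mathsf a,j}>0$ or $\inf_L\limsup_n\max_ie^{(L)}_{\mathsf b,i}>0$. In the terminology of \cite{WHJ}, the synchronization conditions are then asymptotically unsatisfied.
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop:slide} shows that each of (c) and (d) implies (b). As monotone limits of polynomials, $\Il$ is lower semicontinuous and $\Ih$ is upper semicontinuous. So (b) implies (c) and (d).

\emph{Direct part}: Assume (b). By Dini's theorem, $\Ih^{(L)}-\Il^{(L)}\to0$ uniformly. Also $\omega(s)\preceq\nuh(0)=\Ez$, so $\Ia\equiv0$. Apply Proposition~\ref{prop:known}(2) and (3) to the maximizing indices, along subsequences on which $i/\nb$ and $j/n$ converge. This gives (a).

\emph{Converse part}: Put $\epsilon_L\triangleq\limsup_n\max_ie^{(L)}_{\mathsf b,i}$. Assume only that $\max_je_{\mathsf a,j}\to0$ and $\inf_L\epsilon_L=0$. We prove (c), which also gives the last statement of the theorem.

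Binary distributions satisfy $|I(\xi)-I(\xi')|\le2|\xi(0)-\xi'(0)|^{1/2}$. Hence $\max_jI^*_{\mathsf a,j}\to0$ and
\[
|I^*_{\mathsf b,i}-\E\,I(\xi_i^{(L)})|\le2(e^{(L)}_{\mathsf b,i})^{1/4}.
\]
By Proposition~\ref{prop:known}(2), $0\le\Il-\Il^{(L)}\le2\epsilon_L^{1/4}$ on $[0,1]$. So $\Il$ is a uniform limit of polynomials and is continuous.

By Proposition~\ref{prop:known}(1), $\Iu/R\le\int_0^1\Il^{(L)}d\theta+2\epsilon_L^{1/4}$, so $\Delta=0$. Every schedule has $h_1=m_1(\Gamma(\Ez))$. Propositions~\ref{prop:limit} and \ref{prop:diss} therefore give $\kappa\,m_1(\Gamma(\Ez))^2\le\Delta=0$. Thus $F_0(\Ez)=\Ez$ and $\Il(0)=0$.
\end{IEEEproof}

\subsection{Synchronization on Average}
The bound $\Delta\le\overline\Delta$ could in principle be very loose. A fixed point far above the lower branch would enlarge $\overline\Delta$ even if it had no influence on the exact marginals. We now show that such a fixed point always comes with a real loss. The proof repeats the argument of Proposition~\ref{prop:slide}, with the densities of a nearly optimal schedule in place of a continuous branch.

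\begin{theorem}\label{thm:avg}
Under the standing assumptions, there is a constant $C$, depending only on $\db$ and $M$, such that every degree distribution satisfies
\begin{equation}\label{eq:avg}
\Delta\le\overline\Delta\le C\sqrt\Delta
\end{equation}
and
\begin{equation}\label{eq:shift}
\Ih(\theta)\le\Il(\theta')\qquad\text{whenever }\ \theta+C\sqrt\Delta<\theta'\le1 .
\end{equation}
In particular, $\Delta=0$ if and only if $\Ih=\Il$ at every continuity point of $\Il$ and $\Ia(s)=0$ for all $s<1$.
\end{theorem}
\begin{IEEEproof}
Fix $\eta>\sqrt{\Delta/\kappa}$. By Proposition~\ref{prop:limit}, there is a schedule with $\Delta(\bm\theta)\le\kappa\eta^2$ and with all steps at most $\eta$. By \eqref{eq:diss}, $(1-\theta_{l-1})h_l\le\eta$ for $l\le L$, and this is trivial for $l=L+1$. Therefore
\begin{equation}\label{eq:small}
(1-\theta_{l-1})(h_l+h_{l+1})\le3\eta,\qquad1\le l\le L.
\end{equation}
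Put $\delta_l\triangleq\psi(\nu_{l+1})-\psi(\nu_{l-1})\le\Lambda$. From $e^{\delta_l}\le1+e^\Lambda\delta_l$, Proposition~\ref{prop:comp} and \eqref{eq:small}, we get
\begin{equation}\label{eq:C1}
(1-\theta_{l-1})e^{\delta_l}\le1-\theta_{l-1}+C_1\eta,\qquad C_1\triangleq3e^\Lambda(\db-1)B/\rho .
\end{equation}

\emph{The \textsf{b}-steps}: We claim that
\begin{equation}\label{eq:claim}
\Pi_\theta(\nuh(\theta))\lno\pi_l\qquad\text{whenever }\theta_l\ge\theta+C_1\eta .
\end{equation}
The relation holds for $l=L$ because $\pi_L=\Eo$. Suppose that it holds for $l$ and that $\theta_{l-1}\ge\theta+C_1\eta$. Applying $\Gamma$ gives $\nuh(\theta)\lno\nu_{l+1}$. By \eqref{eq:C1}, $1-\theta_{l-1}\le(1-\theta)e^{-\delta_l}$, so Lemma~\ref{lem:exchange} yields
\[
\Pi_\theta(\nuh(\theta))\lno\Pi_\theta(\nu_{l+1})\lno\Pi_{\theta_{l-1}}(\nu_{l-1})=\pi_{l-1}.
\]
This proves \eqref{eq:claim}.

Let $\eta_1\triangleq(C_1+1)\eta$. If $\theta+\eta_1\le1$, some $\theta_l$ lies in $[\theta+C_1\eta,\theta+\eta_1]$. By \eqref{eq:claim} and \eqref{eq:below}, $\nuh(\theta)\lno\nu_{l+1}\preceq\nul(\theta+\eta_1)$, and so
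\begin{equation}\label{eq:bpart}
\Ih(\theta)\le\Il(\theta+\eta_1).
\end{equation}
Both curves take values in $[0,1]$, so $\int_0^1(\Ih-\Il)\,d\theta\le\eta_1$.

\emph{The \textsf{a}-steps}: If $\eta_1>1/2$, then $R^{-1}\int_0^1\Ia\,ds\le\Iu/R\le2\db\eta_1$. Assume now that $\eta_1\le1/2$. Taking $\theta=0$ above gives an index $l^*\ge1$ with $\theta_{l^*}\le1/2$ and $\Pi_0(\nuh(0))\lno\pi_{l^*}$. By \eqref{eq:small} and Proposition~\ref{prop:comp},
\begin{equation}\label{eq:W}
W_{\nu_{l+1}}-W_{\nu_{l-1}}\le6B\eta,\qquad1\le l\le l^*.
\end{equation}
Fix $s$, and write $\omega=\omega(s)$ and $m=m_1(\omega)$. We show that $(1-s)m\le6B\eta$.

Suppose not. Since $\omega\preceq\nuh(0)$, the relation $\Pi_0(\omega)\lno\pi_l$ holds for $l=l^*$. Whenever it holds for some $1\le l\le l^*$, the fixed-point equation gives $W_\omega=sW_{F_0(\omega)}\le sW_{\nu_{l+1}}$. Hence
\[
W_{\nu_{l+1}}-W_\omega\ge(1-s)W_{\nu_{l+1}}\ge(1-s)W_\omega\ge(1-s)m>6B\eta .
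\]
With \eqref{eq:W} this gives $\omega\lno\nu_{l-1}$, and so $\Pi_0(\omega)\lno\pi_{l-1}$. Continuing down to $l=1$, we obtain $\omega\lno\Ez$. Then $m=0$, a contradiction.

Let $\pi=\Pi_0(\omega)$. Proposition~\ref{prop:ln}(4) gives $m_1(\pi)\le(\db-1)m$, and $m_1(\Gamma(\pi))=m/s$ for $s>0$. By \eqref{eq:J} and $m_r\le m_1$, for $1/2\le s<1$,
\[
\frac{\Ia(s)}R\le\db\langle\pi,\Gamma(\pi)\rangle\le\db\,m_1(\pi)\,m_1(\Gamma(\pi))
\le2\db^2\min\Big\{1,\Big(\frac{6B\eta}{1-s}\Big)^2\Big\}.
\]
Since $\Ia$ is increasing, $R^{-1}\int_0^1\Ia\,ds\le2R^{-1}\int_{1/2}^1\Ia\,ds\le48\db^2B\eta$.

In both cases $\overline\Delta$ is at most a constant times $\eta$. Letting $\eta\downarrow\sqrt{\Delta/\kappa}$ here and in \eqref{eq:bpart} proves \eqref{eq:avg} and \eqref{eq:shift}. The constants $B$, $C_1$ and $1/\kappa$ are bounded in terms of $\db$ and $M$. The last statement follows because $\Ia$ is increasing, $\Il(1)=\Ih(1)$, and $\Il$ has at most countably many discontinuities.
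\end{IEEEproof}

\begin{remark}\label{rem:gap}
Condition \eqref{eq:U} implies $\Delta=0$. Conversely, the proof of Theorem~\ref{thm:exact} shows that $\Delta=0$ implies $\Il(0)=0$. So $\Delta=0$ implies \eqref{eq:U} unless $\Il$ has a jump that causes no loss, as a continuum of fixed points at a single $\theta$ might. We do not know whether such jumps occur, and none of our results assumes their absence.
\end{remark}

\subsection{The Case of Finite Iteration Counts}
DE can converge very slowly near a marginally stable fixed point, and optimized degree distributions are close to having such points. The following bounds hold nevertheless. Let $\Delta_L$ be the infimum of $\Delta(\bm\theta)$ over schedules with $L$ iterations.

\begin{theorem}\label{thm:rate}
Under the standing assumptions, the following hold for every degree distribution and every $L\ge1$.
\begin{enumerate}
\item $\Il^{(L+1)}(\theta+\Lambda/L)\ge\Il(\theta)$ whenever $0\le\theta\le1-\Lambda/L$. The restarted BPPQ therefore satisfies
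\[
\Delta\le\Delta^{\mathrm r}_{L+1}\le\Delta+\frac\Lambda L .
\]
\item The continuing BPPQ satisfies
\begin{equation}\label{eq:rate}
\max\Big\{\Delta,\ \frac{\rho^{2\db-4}(\Iu/R)^2}{(16\ln2)\,\db\,L}\Big\}\le\Delta_L\le\Delta+\frac{2(1+\Lambda)}L .
\end{equation}
\end{enumerate}
Thus $\Delta_L=\Theta(1/L)$ if $\Delta=0$, and in particular under \eqref{eq:U}. Otherwise $\Delta_L$ is bounded away from zero.
\end{theorem}
\begin{IEEEproof}
1) Let $\theta'=\theta+\Lambda/L$ and fix $N$. Join the increasing sequence $\Ez,F_\theta(\Ez),\dots,F_\theta^N(\Ez)$ by line segments. This gives a $\preceq$-increasing path along which $\psi$ is continuous. A point $\gamma$ on the segment from $F_\theta^i(\Ez)$ to $F_\theta^{i+1}(\Ez)$ satisfies $\gamma\preceq F_\theta^{i+1}(\Ez)\preceq F_\theta(\gamma)$.

Choose points $\Ez=\gamma_0\preceq\dots\preceq\gamma_L=F_\theta^N(\Ez)$ on the path so that the increments of $\psi$ are at most $\Lambda/L$. By Lemma~\ref{lem:exchange},
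\[
\gamma_l\preceq F_\theta(\gamma_l)\lno F_{\theta'}(\gamma_{l-1}).
\]
By induction, $F_\theta^N(\Ez)\lno F_{\theta'}^L(\Ez)\preceq F_{\theta'}^L(\Gamma(\Ez))$. Apply $\Ie$ and let $N\to\infty$ to get $\Il(\theta)\le\Il^{(L+1)}(\theta')$. Integration gives the bound on $\Delta^{\mathrm r}_{L+1}$, which is trivial if $\Lambda>L$.

2) \emph{Upper bound}: Let $\bm\theta$ be any schedule, with $N$ iterations and with densities $\nu_i,\pi_i$. We shorten it to $L$ iterations.

Form a path of pairs $(\tau,\gamma)$ as follows. For $i=1,\dots,N$, move linearly from $(\theta_{i-1},\nu_{i-1})$ to $(\theta_{i-1},\nu_i)$, and then to $(\theta_i,\nu_i)$. Both coordinates increase along the path, and $\int\Ie(\gamma)\,d\tau=A(\bm\theta)$. On the $i$-th pair of segments we have $\Pi_\tau(\gamma)\succeq\pi_{i-1}$, so
\begin{equation}\label{eq:sub}
\gamma\preceq\nu_i\preceq F_\tau(\gamma).
\end{equation}
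The quantity $\tau+\psi(\gamma)$ increases continuously from $0$ to at most $1+\Lambda$. Put $\delta\triangleq(1+\Lambda)/L$. Choose points $(\tau_l,\gamma_l)$, $0\le l\le L$, from the start of the path to its end, so that the increments of this quantity are at most $\delta$. Define a schedule $\bm\theta'$ by $\theta_0'=0$ and
\begin{equation}\label{eq:pace}
\theta_l'\triangleq1-(1-\tau_l)e^{-\delta},\qquad1\le l\le L .
\end{equation}
Its densities $\nu_l'$ satisfy $\gamma_{l-1}\lno\nu_l'$. This is clear for $l=1$, and \eqref{eq:sub} and Lemma~\ref{lem:exchange} give the induction step
\[
\gamma_l\preceq F_{\tau_l}(\gamma_l)\lno F_{\theta_l'}(\gamma_{l-1})\lno F_{\theta_l'}(\nu_l')=\nu_{l+1}' .
\]
Let $S\triangleq\sum_l(\tau_l-\tau_{l-1})\Ie(\gamma_{l-1})\le1$. Since $\theta'_l-\theta'_{l-1}\ge e^{-\delta}(\tau_l-\tau_{l-1})$, we have
\[
A(\bm\theta')\ge e^{-\delta}S\ge S-\delta .
\]
Since $\Ie(\gamma)$ increases within $[0,1]$ and $\tau_l-\tau_{l-1}\le\delta$, we also have
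\[
A(\bm\theta)\le\sum_l(\tau_l-\tau_{l-1})\Ie(\gamma_l)\le S+\delta .
\]
Hence $\Delta_L\le\Delta(\bm\theta)+2\delta$, and we take the infimum over $\bm\theta$.

\emph{Lower bound}: Proposition~\ref{prop:limit} gives $\Delta_L\ge\Delta$. Consider a schedule with $L$ iterations. By \eqref{eq:series} and \eqref{eq:dual}, $\Ie(\nu)\le\db I(\nu)\le\db m_1(\nu)$. Summation by parts, the Cauchy--Schwarz inequality and \eqref{eq:diss} give
\[
A(\bm\theta)\le\db\sum_l(\theta_l-\theta_{l-1})m_1(\nu_l)=\db\sum_l(1-\theta_{l-1})h_l\le\db\sqrt{L\,\Delta(\bm\theta)/\kappa}.
\]
If $A(\bm\theta)\ge\Iu/(2R)$, then $\Delta(\bm\theta)\ge\kappa(\Iu/R)^2/(4\db^2L)$, which is the second term in \eqref{eq:rate}. Otherwise $\Delta(\bm\theta)>\Iu/(2R)$, which exceeds that term because $\Iu/R\le\db$.
\end{IEEEproof}

\subsection{Application in Code Design}
The results have three consequences for the optimization method of \cite{WH}.

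First, by Theorem~\ref{thm:exact}, the constraint \eqref{eq:U} excludes no degree distribution for which synchronization holds uniformly. Only the DE recursion started from $\Ez$ has to be examined.

Second, a designer may accept a small loss in return for a larger $\Iu$. Theorem~\ref{thm:rate}(1) determines this loss to within $\Lambda/L$ from the curve after $L+1$ iterations, with no convergence test. The constant is explicit. For a uniform binary source under Hamming distortion, with a test channel of crossover probability $p$,
\[
\rho=4p(1-p),\qquad\Lambda=(\db-1)\,\frac{\ln(1/\rho)}\rho .
\]
At $p=0.11$ this gives $\Lambda<2.4(\db-1)$, whatever the check degrees are.

Third, under \eqref{eq:U} the curve $(\tau,\nul(\tau))$ can itself serve as the path in the proof of Theorem~\ref{thm:rate}(2), since it is continuous, starts from $(0,\Ez)$ and consists of fixed points. A pace with loss at most $2(1+\Lambda)/L$ is then obtained by spacing the values $\tau_l+\psi(\nul(\tau_l))$ equally and applying \eqref{eq:pace}.

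\section{Extension to $2^K$-ary Constructions}
\label{sec:nonbin}
In the construction of \cite[Sec.~V]{WHJ}, the reconstruction alphabet is an abelian group of order $2^K$, and the source coding problem is symmetric over that group. The word $\bm b\bm G\oplus\bm a$ has $nK$ bits. Each block of $K$ consecutive bits is mapped to one symbol by a randomly dithered bijection. The columns of a block have a common weight $k$, so the block has $Kk$ edges, and $v_k=Kkw_k/(R\db)$. We keep the standing assumptions and the definition of $M$.

We treat each block as a single factor node. Its observation $O=(\tilde y,\tilde{\bm a})$ consists of the source symbol together with the dither, denoted $\tilde y$, and the $K$ scrambling bits $\tilde{\bm a}$. Under the TPQ, $\bm b^*$ is uniform and independent of the $\tilde y$'s, and the observations are conditionally independent given $\bm b^*$.

In one iteration, the algorithm sends along each edge of a block the exact extrinsic information given $O$ and the other $Kk-1$ incoming messages. Flipping the bit on that edge together with the corresponding scrambling bit preserves the joint law, so this message has a symmetric density. Let $\Gamma(\pi)$ be this density for independent incoming messages of density $\pi$, averaged over $k$ with weights $v_k$ and over the edges of the block. Let $\lambda\triangleq\Gamma(\Eo)$, which does not depend on the degree distribution. Finally, let
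\[
J(\pi)\triangleq\sum_kw_k\big(K-H(\tilde{\bm a}\,|\,\tilde y,\bm\mu)\big),
\]
where $\bm\mu$ consists of independent messages of density $\pi$ on all $Kk$ edges. All other DE quantities are defined from $\Gamma$, $\lambda$ and $J$ as before.

\begin{theorem}
Under the standing assumptions and with these definitions, Theorems~\ref{thm:exact}, \ref{thm:avg} and \ref{thm:rate} hold for the $2^K$-ary construction.
\end{theorem}
\begin{IEEEproof}
The form of the check nodes was used only through the following three facts.

\emph{Monotonicity and boundedness of $\Gamma$}: The likelihoods of $O$ under any two assignments of the edge bits differ by a factor of at most $(1+M)/(1-M)$. So the outgoing message is a continuous function of the incoming ones and has $|x|\le M$. It is a sufficient statistic, so $\Gamma$ is increasing for $\preceq$. It is increasing for $\lno$ by identity \eqref{eq:totvar} in Appendix~\ref{app:ln}. We apply that identity to one incoming edge at a time, with $Z$ consisting of $O$ and the remaining messages.

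\emph{The identities \eqref{eq:J}}: The $K$ parities of a block are independent and uniform, so $J(\Ez)=0$. Let $\bm\sigma$ denote the bits on its edges. We have $H(\tilde{\bm a}\,|\,\tilde y,\bm\sigma)=H(u\,|\,y)=K-\Iu$, and $\tilde y$ is independent of $(\bm\sigma,\bm\mu)$. Hence
\[
J(\pi)=\Iu-\sum_kw_k\,I(O;\bm\sigma\,|\,\bm\mu),
\]
and $J(\Eo)=\Iu$.

Give each edge $e$ its own incoming density $\pi_e$, and let $\nu_e$ be the outgoing density on $e$, which does not depend on $\pi_e$. The mutual information above is affine in each $\pi_e$, and
\[
I(O;\bm\sigma\,|\,\bm\mu)=I(O;\sigma_e\,|\,\bm\mu)+I(O;\bm\sigma\,|\,\sigma_e,\bm\mu).
\]
The second term does not depend on $\pi_e$. By \eqref{eq:dual}, the first equals
\[
I(\pi_e\odot\nu_e)-I(\pi_e)=I(\nu_e)-\langle\pi_e,\nu_e\rangle .
\]
The derivative of $J$ at $\pi$ along a difference of densities $\zeta$ is therefore $\sum_kw_k\sum_e\langle\zeta,\nu_e\rangle=R\db\langle\zeta,\Gamma(\pi)\rangle$. This proves \eqref{eq:J}.

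\emph{Proposition~\ref{prop:known}}: Part 2) is shown in \cite[Sec.~V-C]{WHJ}. Part 1), now with $nK$ terms in the first sum, is the chain rule applied to
\[
H(\bm a^*,\bm b^*\,|\,\bm G,\tilde{\bm y})=\nb+nH(u\,|\,y).
\]
Part 3) is needed only for the sum of the $K$ terms $I^*_{\mathsf a,\cdot}$ of block $j$. This sum is $K$ minus the entropy of $\tilde{\bm a}_j$ given $\bm G$, $\tilde{\bm y}$ and the earlier blocks. It can only increase if we also reveal the bits of $\bm b^*$ on and beyond the border of the depth-$L$ neighborhood of block $j$. On a loop-free neighborhood, BP computes the resulting conditional law, and the blocks after $j$ send the message $\overline*$. Letting $n\to\infty$ with $j/n\to s$, and then $L\to\infty$, gives the bound $J(\Pi_0(\omega(s)))=\Ia(s)$.
\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:concl}
For bounded distortion measures, finite $t$ and bounded degrees, the sufficient condition of \cite{WHJ} is an exact criterion for uniform synchronization, and it amounts to a single EXIT curve being continuous and starting from zero. The area deficit $\Delta$ is the exact loss with unlimited iterations, and it controls the gap between the extreme DE fixed points. With $L$ iterations in total and a suitable pace, the loss exceeds $\Delta$ by $O(1/L)$, and this order is sharp when $\Delta=0$.

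Several questions remain. The loss is a relative entropy evaluated under the TPQ, and its smallness does not by itself bound the distortion of the BPPQ. The greedy decimator is not covered. We have not determined the best constant in \eqref{eq:rate} or the best exponent in \eqref{eq:avg}. Finally, excluding the lossless jumps of Remark~\ref{rem:gap} would make uniform synchronization and $\Delta=0$ equivalent.

\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:ln}}
\label{app:ln}
1) Degradation orders all the moments and hence orders $W$. Since $\int_0^1(1-p)p^{2r-2}dp=1/(2r(2r-1))$, the series \eqref{eq:series} gives
\[
I(\alpha)=\frac1{\ln2}\int_0^1(1-p)W_\alpha(p^2)\,dp .
\]
So $\lno$ orders $I$.

2) Let $\sigma\in\{\pm1\}$ have prior mean $p$ and be observed through the channel $\alpha$. The observation has law $(1+px)\alpha(dx)$, and the posterior variance is $(1-p^2)(1-x^2)/(1+px)^2$. As $\alpha$ is even, the expected posterior variance is $(1-p^2)V_\alpha(p^2)$. We read this as zero when $|p|=1$.

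Now let $\sigma_0,\sigma_1\in\{\pm1\}$ and an observation $Z$ have any joint law. Let $X$ be an observation of $\sigma_1$ through $\alpha$, conditionally independent of $(\sigma_0,Z)$ given $\sigma_1$. Write $P=\E[\sigma_1|Z]$ and $\E[\sigma_0|Z,\sigma_1]=f(Z)+g(Z)\sigma_1$. The law of total variance gives
\begin{equation}\label{eq:totvar}
\E\,\mathrm{Var}(\sigma_0|Z,X)=\E\,\mathrm{Var}(\sigma_0|Z,\sigma_1)+\E\big[g(Z)^2(1-P^2)V_\alpha(P^2)\big].
\end{equation}
The right-hand side is increasing in $V_\alpha$.

Give $\sigma_0$ the prior mean $p$. If $\sigma_1$ is independent and uniform, and $Z$ observes $\sigma_0\sigma_1$ through $\gamma$, then the left-hand side is $(1-p^2)V_{\alpha\oplus\gamma}(p^2)$. If instead $\sigma_1=\sigma_0$ and $Z$ observes $\sigma_0$ through $\gamma$, then \eqref{eq:totvar} reads
\begin{equation}\label{eq:varnode}
(1-p^2)V_{\alpha\odot\gamma}(p^2)=\E\big[(1-P^2)V_\alpha(P^2)\big].
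\end{equation}
So both operations preserve $\lno$. Convex combinations do so because $V_\alpha$ is linear in $\alpha$.

3) This follows from \eqref{eq:varnode}, since the law of $P$ does not depend on $\alpha$.

4) At $p=0$, \eqref{eq:varnode} becomes $1-m_1(\alpha\odot\gamma)=\E_\gamma[(1-x^2)V_\alpha(x^2)]$. The first inequality follows from $V_\alpha(q)\ge V_\alpha(0)=1-m_1(\alpha)$. The same formula gives
\[
m_1(\beta\odot\gamma)-m_1(\alpha\odot\gamma)=\E_\gamma\big[(1-x^2)^2\,(W_\beta-W_\alpha)(x^2)\big].
\]
If $\alpha\preceq\beta$, then $W_\beta-W_\alpha\ge m_1(\beta)-m_1(\alpha)$. Jensen's inequality now gives the second inequality. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:limit}}
\label{app:limit}
The distribution $\xi_i$ is a function of the variables on which $\xi^*_{\mathsf b,i}$ is conditioned. Hence
\[
\E\,D(\xi^*_{\mathsf b,i}\|\xi_i)=I^*_{\mathsf b,i}-\big(1+\E\log\xi_i(b_i^*)\big).
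\]
Also $\E\,D(\xi^*_{\mathsf a,j}\|\overline*)=I^*_{\mathsf a,j}$. By Proposition~\ref{prop:known}(1), the loss equals
\[
\frac{n\Iu}{\nb}-\frac1{\nb}\sum_i\big(1+\E\log\xi_i(b_i^*)\big).
\]
The logarithms are uniformly bounded. If the density of $\xi_i$ converges to a symmetric density $\alpha$, the $i$-th summand therefore tends to $I(\alpha)$. For the restarted BPPQ, Proposition~\ref{prop:known}(2) and dominated convergence give the limit $\Delta^{\mathrm r}_L$. Monotone convergence gives $\Delta_L^{\mathrm r}\downarrow\Delta$.

For the continuing BPPQ, $\xi_i$ depends only on the depth-$L$ neighborhood of $b_i$. As in \cite[Sec.~IV-D]{WHJ}, this neighborhood is loop-free with probability tending to one, and the degrees and normalized indices of its other nodes are asymptotically independent. Each of its other variable nodes has been decimated by the end of iteration $l$ with limiting probability $\theta_l$. It then sends its reference bit, because the bits come from the TPQ. The messages toward $b_i$ in iteration $l$ thus have the limiting densities $\nu_l$ and $\pi_l$ of \eqref{eq:sched}. If $b_i$ is decimated in iteration $l$, the density of $\xi_i$ tends to $\nu_l^{\odot\db}$. This gives the limit $\Delta(\bm\theta)$.

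By \eqref{eq:below},
\[
A(\bm\theta)\le\sum_l(\theta_l-\theta_{l-1})\Il(\theta_{l-1})\le\int_0^1\Il\,d\theta ,
\]
so $\Delta(\bm\theta)\ge\Delta$. Conversely, consider the schedule that stays for $T$ iterations at each of the values $0,1/N,\dots,(N-1)/N$. When it leaves $i/N$, its check-to-variable density is at least $F_{i/N}^T(\Ez)$ in the order $\preceq$. As $T\to\infty$, its area therefore tends to
\[
\frac1N\sum_{i=0}^{N-1}\Il(i/N)\ge\int_0^1\Il\,d\theta-\frac1N .
\]
Its steps are at most $1/N$, and $N$ is arbitrary. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:diss}}
\label{app:diss}
For $1\le l\le L$, put $\nu_{l,z}\triangleq(1-z)\nu_{l-1}+z\nu_l$ and
\[
\tilde\nu_l\triangleq\int_0^1\Gamma((1-z)\pi_{l-1}+z\pi_l)\,dz\succeq\nu_l,\qquad
\tilde\pi_l\triangleq\int_0^1\Pi_{\theta_{l-1}}(\nu_{l,z})\,dz\succeq\pi_{l-1}.
\]
Summing \eqref{eq:J} from $\pi_0=\Ez$ to $\pi_L=\Eo$ gives
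\begin{equation}\label{eq:t1}
\frac{\Iu}R=\db\sum_l\langle\pi_l-\pi_{l-1},\tilde\nu_l\rangle .
\end{equation}

Next, let $\Omega_\theta(\nu)\triangleq\db I(\nu)-(1-\theta)\Ie(\nu)$. By \eqref{eq:dual} and $I(\cdot)=\langle\Eo,\cdot\rangle$,
\[
\frac d{dz}\Ie(\nu_{l,z})=\db\big\langle\Eo-\nu_{l,z}^{\odot(\db-1)},\ \nu_l-\nu_{l-1}\big\rangle ,
\]
and therefore
\[
\frac d{dz}\Omega_\theta(\nu_{l,z})=\db\big\langle\Pi_\theta(\nu_{l,z}),\ \nu_l-\nu_{l-1}\big\rangle .
\]
Also $\Omega_{\theta_l}(\nu_l)-\Omega_{\theta_{l-1}}(\nu_l)=(\theta_l-\theta_{l-1})\Ie(\nu_l)$. Summing both kinds of increments from $\Omega_0(\Ez)=0$ to $\Omega_1(\nu_L)=\db I(\nu_L)$ gives
\begin{equation}\label{eq:t2}
\db I(\nu_L)=A(\bm\theta)+\db\sum_l\langle\tilde\pi_l,\nu_l-\nu_{l-1}\rangle .
\end{equation}
Bilinearity gives
\begin{equation}\label{eq:t3}
I(\nu_L)=\langle\pi_L,\nu_L\rangle=\sum_l\big(\langle\pi_l-\pi_{l-1},\nu_l\rangle+\langle\pi_{l-1},\nu_l-\nu_{l-1}\rangle\big).
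\end{equation}
Combining \eqref{eq:t1}--\eqref{eq:t3}, we obtain the exact formula
\begin{equation}\label{eq:exactloss}
\Delta(\bm\theta)=\db\sum_{l=1}^L\Big(\langle\pi_l-\pi_{l-1},\ \tilde\nu_l-\nu_l\rangle+\langle\tilde\pi_l-\pi_{l-1},\ \nu_l-\nu_{l-1}\rangle\Big).
\end{equation}

All four differences in \eqref{eq:exactloss} have nonnegative moments. We discard the first bracket and keep only the term $r=1$ of the second. Let $\gamma=\nu_{l-1}^{\odot(\db-2)}$. Then $\nu_{l,z}^{\odot(\db-1)}\succeq\nu_{l,z}\odot\gamma$ and $1-m_1(\gamma)\ge\rho^{\db-2}$. Proposition~\ref{prop:ln}(4) now gives
\[
m_1(\tilde\pi_l)-m_1(\pi_{l-1})\ge(1-\theta_{l-1})\int_0^1\rho^{2\db-4}\,zh_l\,dz=\tfrac12\rho^{2\db-4}(1-\theta_{l-1})h_l .
\]
Multiplying by $\db c_1h_l$, where $c_1=1/(2\ln2)$, and summing over $l$ yields \eqref{eq:diss}. \hfill\IEEEQED

\end{document}
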